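# Muon with Momentum Variance Reduction Can Be Statistically Efficient, Even at Flat Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Rammal, Kovalev and Richtárik proved that momentum variance reduction (MVR) gives Muon-type methods the worst-case rate $\tilde{\mathcal O}(K^{-1/3})$. We ask whether, on a fixed problem, the last iterate is as accurate as $K$ samples allow. With their decreasing schedule it is not. We find its limit law at a nondegenerate minimizer: the scale is exactly $K^{-1/3}$, and the covariance has an extra term that depends on the norm. We then give an adaptive schedule, driven by one scalar, that keeps the worst-case rate and removes both losses. For every norm and every smooth convex objective with a unique minimizer, its last iterate satisfies $\sqrt K\,\nabla f(X^K)\Rightarrow\mathcal N(0,\Sigma)$, where $\Sigma$ is the covariance of the stochastic gradient at the minimizer. No estimator improves on this law in the local minimax sense. The result needs no strong convexity, Hessian or growth condition, and it extends to degenerate local minimizers of non-convex functions.

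## 1 INTRODUCTION

Muon (Jordan et al., 2024), Scion (Pethick et al., 2025) and Gluon (Riabinin et al., 2025) pass a momentum vector through a linear minimization oracle (LMO), which discards its magnitude. Qian et al. (2025) combine these methods with the MVR estimator of Cutkosky and Orabona (2019). They obtain the exponent $1/3$, which is optimal over non-convex problems (Arjevani et al., 2023). A worst-case exponent does not tell us how well a method uses its data once it approaches a minimizer. That is the question studied here.

The problem is
$$\min_{X\in\mathcal S}\ \big\{f(X):=\mathbb E_{\xi\sim\mathcal D}[f_\xi(X)]\big\},$$
where $\mathcal S$ is a finite-dimensional inner product space and $f$ is continuously differentiable and bounded below. Each iteration draws one independent sample and evaluates its gradient at two points.

**Related Work.** Other analyses of Muon with MVR include Sfyraki and Wang (2025), Chang et al. (2025) and Huang et al. (2025). Jiang et al. (2026) study the MVR estimator beyond the general non-convex case. Levy et al. (2021) and Yuan (2026) set step sizes from quantities observed during the run. These works bound convergence rates, while we determine limit laws.

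Single-pass methods that match the empirical risk minimizer include averaged SGD (Polyak and Juditsky, 1992), streaming SVRG (Frostig et al., 2015) and ROOT-SGD (Li et al., 2022). ROOT-SGD is the closest to this work. It uses the MVR estimator with weight $1/k$, an idea that we borrow. All three take Euclidean, unnormalized steps, and their efficiency theorems require a positive definite Hessian at the solution.

Without strong convexity, recursive regularization reaches gradient norm $\tilde{\mathcal O}(K^{-1/2})$ with one-point queries (Allen-Zhu, 2018; Foster et al., 2019). In one dimension, Zhu et al. (2016) adapt to the flatness of the minimum up to logarithmic factors. To our knowledge, no single-pass method was known to attain the optimal constant at arbitrarily flat minima, even in the Euclidean norm.

**Contributions.**

i) We introduce Gluon-MVR-A, an adaptive schedule for the Gluon-MVR-1 method of Qian et al. (2025). It keeps the $\mathcal O(K^{-1/3}\log K)$ non-convex rate without knowing the horizon (Theorem 1).

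ii) In the convex case, the same run satisfies $\sqrt K\,\nabla f(X^K)\Rightarrow\mathcal N(0,\Sigma)$ whenever the minimizer is unique (Theorem 2). We prove a matching local minimax bound (Theorem 3).

iii) In the non-convex case, we obtain the same law on the event of convergence to a local minimizer, under a condition that all analytic functions satisfy (Theorem 4).

iv) For the original schedule and its power-law relatives, we compute the limit law and identify the loss of efficiency (Theorem 5).

## 2 GLUON-MVR-1 WITH ADAPTIVE STEP SIZE

Let $\|\cdot\|$ be any norm on $\mathcal S$, with dual norm $\|\cdot\|_\star$. Let $\rho$ satisfy $\|G\|_\star\le\rho\|G\|_2$ for all $G$. We write $\operatorname{lmo}(M)$ for a measurable choice of minimizer of $\langle M,V\rangle$ over $\|V\|\le1$.

Gluon, with layer norms $\|\cdot\|_{(i)}$ and relative radii $t_i$, is the case
$$\|X\|=\max_i\|X_i\|_{(i)}/t_i,\qquad \|G\|_\star=\sum_i t_i\|G_i\|_{(i)\star}.$$
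Denote the gradient noise by $N_\xi(X):=\nabla f_\xi(X)-\nabla f(X)$.

**Assumption 1 (Smoothness).** There are $L^0\ge0$ and $L^1\in[0,1]$ such that, whenever $\|X-Y\|\le1$,
$$\|\nabla f(X)-\nabla f(Y)\|_\star\le\big(L^0+L^1\|\nabla f(X)\|_\star\big)\|X-Y\|.$$

**Assumption 2 (Variance).** For all $X$, $\mathbb E N_\xi(X)=0$ and $\mathbb E\|N_\xi(X)\|_2^2\le\sigma^2$.

**Assumption 3 (Hessian variance).** For all $X,Y$, $\mathbb E\|N_\xi(X)-N_\xi(Y)\|_2^2\le\delta^2\|X-Y\|^2$.

The layer-wise assumptions of Qian et al. (2025) imply these, with $L^0=\sum_iL_i^0t_i^2$ and $L^1=\max_iL_i^1t_i$. Their decreasing-step theorem takes either $L_i^1=0$ or $t_i=1/L_i^1$, so $L^1\le1$ holds there too.

> **Algorithm 1: Gluon-MVR-A**
>
> **Input:** $X^0=X^1$, $M^0=0$, $B_0=\eta_0=0$.
>
> **For** $k=1,2,\dots$
>
> 1. Sample $\xi^k\sim\mathcal D$ and set $\alpha_k=1/k+\eta_{k-1}$.
> 2. $M^k=\nabla f_{\xi^k}(X^k)+(1-\alpha_k)\big(M^{k-1}-\nabla f_{\xi^k}(X^{k-1})\big)$.
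> 3. $B_k=\min\{k^{2/3},\ B_{k-1}+\|M^k\|_\star\}$ and $\eta_k=B_k^2/(k+1)^2$.
> 4. $V^k=\operatorname{lmo}(M^k)$ and $X^{k+1}=X^k+\eta_kV^k$.

Steps 2 and 4 are Gluon-MVR-1. The counter $B_k$ costs one inner product, since $\|M^k\|_\star=-\langle M^k,V^k\rangle$.

We call step $k$ *saturated* if $B_k=k^{2/3}$. Along saturated steps $\eta_k\sim\alpha_k\sim k^{-2/3}$, which is the schedule of Qian et al. (2025). The algorithm leaves that schedule only when the momentum is small, so the worst-case guarantee survives.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\Delta:=f(X^1)-\inf f$. For every $K\ge1$, Algorithm 1 satisfies*
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(X^k)\|_\star\le\frac{1+8\Delta+12L^0+\rho(\sigma+\delta)(100+48\log K)}{K^{1/3}}.$$

## 3 GLUON-MVR-A IN THE CONVEX CASE

**Assumption 4.** The function $f$ is convex and has a unique minimizer $X^*$.

The functions $f_\xi$ need not be convex. Define
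$$g_\xi:=\nabla f_\xi(X^*),\qquad \bar g^K:=\frac1K\sum_{k=1}^Kg_{\xi^k},\qquad \Sigma:=\operatorname{Cov}(g_\xi),\qquad Z\sim\mathcal N(0,\Sigma).$$

**Theorem 2.** *Let Assumptions 1–4 hold. The iterates of Algorithm 1 converge to $X^*$ almost surely, and*
$$\nabla f(X^K)=-\bar g^K+o_P(K^{-1/2}).\tag{1}$$
*In particular, $\sqrt K\,\nabla f(X^K)\Rightarrow Z$.*

The limit depends neither on the norm nor on $\rho$, $\delta$ or the curvature of $f$.

To see the mechanism, put $e^k:=M^k-\nabla f(X^k)$. Then $M^k$ is the exact gradient at $X^k$ of the tilted function $f+\langle e^k,\cdot\rangle$. The LMO steps make this gradient negligible, so $\nabla f(X^k)\approx-e^k$. The counter responds by reducing the radius to $o_P(1/k)$. At that radius the MVR correction adds negligible noise, and $e^k$ becomes the plain average $\bar g^k$.

The delta method and the continuous mapping theorem give the following consequences.

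**Corollary 1.** *Assume the conditions of Theorem 2.*

1. *If $H:=\nabla^2f(X^*)$ exists and is positive definite, then $\sqrt K(X^K-X^*)\Rightarrow\mathcal N(0,H^{-1}\Sigma H^{-1})$.*
2. *If $f(x)=\sum_i|x_i|^{q_i}/q_i$ near $X^*=0$, with $q_i\ge2$, then jointly in $i$,*
$$K^{1/(2q_i-2)}\,x_i^K\Rightarrow\operatorname{sign}(Z_i)\,|Z_i|^{1/(q_i-1)}.$$

The first limit has the Cramér–Rao covariance. In the second, each coordinate converges at its own rate, and the algorithm knows none of the exponents.

### 3.1 Optimality of the Limit Law

As in Duchi and Ruan (2021), we test estimators against small changes of the data distribution. Let $\varphi(\xi)$ be bounded with mean zero. For large $K$, let $\mathcal D_{K,\varphi}$ have density $1+\varphi/\sqrt K$ with respect to $\mathcal D$. Write $\mathbb E_{K,\varphi}$ for expectation when the samples come from this law, and set $\nabla f_{K,\varphi}(X):=\mathbb E_{K,\varphi}\nabla f_\xi(X)$.

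**Theorem 3.** *Let Assumptions 1–4 hold. Let $\ell(G)=\min\{|G|^2,A\}$, where $|\cdot|$ is any norm and $A>0$. Every sequence of estimators $\hat X^K=\hat X^K(\xi^1,\dots,\xi^K)$ satisfies*
$$\sup_I\ \liminf_{K\to\infty}\ \max_{\varphi\in I}\ \mathbb E_{K,\varphi}\,\ell\big(\sqrt K\,\nabla f_{K,\varphi}(\hat X^K)\big)\ \ge\ \mathbb E\,\ell(Z),$$
*where $I$ ranges over finite sets of bounded mean-zero functions. For the last iterate of Algorithm 1, the expectation on the left converges to $\mathbb E\,\ell(Z)$ for every $\varphi$.*

The lower bound allows estimators that store all samples and use unlimited computation.

## 4 GLUON-MVR-A IN THE NON-CONVEX CASE

**Assumption 5.** For every $\epsilon>0$, the point $X^*$ has a neighborhood on which
$$0\le f(X)-f(X^*)\le\epsilon\|\nabla f(X)\|_\star.$$

This holds if $f$ is star-convex about a minimizer $X^*$, because then $f(X)-f(X^*)\le\langle\nabla f(X),X-X^*\rangle$. It also holds at every local minimizer of an analytic function, by the Łojasiewicz inequality $|f(X)-f(X^*)|^\vartheta\le C\|\nabla f(X)\|_\star$ with $\vartheta<1$.

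Let $\Omega^*:=\{X^k\to X^*\}$. An $o_P$ or $O_P$ statement holds *on $\Omega^*$* if it holds after multiplication by the indicator of $\Omega^*$.

**Theorem 4.** *Let Assumptions 1–3 and 5 hold, and run Algorithm 1. Let $\hat k$ minimize $\sqrt K\|M^k\|_\star+(K-k)/K$ over $1\le k\le K$.*

1. *On $\Omega^*$, we have $K-\hat k=o_P(K)$ and $\nabla f(X^{\hat k})=-\bar g^K+o_P(K^{-1/2})$.*
2. *If $f$ is convex near $X^*$, then the last iterate satisfies (1) on $\Omega^*$.*
3. *If $f$ is star-convex about its unique minimizer $X^*$, then $\mathbb P(\Omega^*)=1$.*

The central limit theorem for i.i.d. sums remains valid conditionally on any fixed event of positive probability (Rényi, 1958). Hence, if $\mathbb P(\Omega^*)>0$, parts 1 and 2 give the limit $\mathcal N(0,\Sigma)$ conditionally on $\Omega^*$.

## 5 GLUON-MVR-1 WITH DECREASING STEP SIZE

We now replace the adaptive schedule by $\eta_k=\alpha_k=k^{-b}$ with $b\in(1/2,1]$. The choice $b=2/3$ is the schedule of Qian et al. (2025). A constant factor in the radius can be absorbed into the norm.

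**Assumption 6.** The function $f$ is $C^2$ near $X^*$, and $H:=\nabla^2f(X^*)\succ0$. There is a random linear map $\Xi_\xi$ such that
$$\mathbb E\|N_\xi(X)-N_\xi(Y)-\Xi_\xi(X-Y)\|_2^2=o(\|X-Y\|^2)\quad\text{as }X,Y\to X^*.$$
For each $\|V\|\le1$, the vector $g_\xi+\Xi_\xi V$ has an almost everywhere positive density.

For smooth losses, $\Xi_\xi$ is the Hessian noise $\nabla^2f_\xi(X^*)-H$. Assumptions 2 and 3 imply that it is centered and square integrable.

**Theorem 5.** *Let Assumptions 1–4 and 6 hold. The Markov chain*
$$W^+=W+(H+\Xi_\xi)\operatorname{lmo}(W)+g_\xi\tag{2}$$
*has a unique invariant probability law. Let $W$ have this law, independently of $\xi$, and put $\Gamma:=\operatorname{Cov}(\Xi_\xi\operatorname{lmo}(W))$. Then Gluon-MVR-1 with $\eta_k=\alpha_k=k^{-b}$ satisfies*
$$K^{b/2}\,\nabla f(X^K)\Rightarrow\mathcal N\big(0,\ c_b(\Sigma+\Gamma)\big),\qquad c_b=\begin{cases}1/2,&b<1,\\ 1,&b=1.\end{cases}$$
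*Moreover, $\Gamma=0$ if and only if $\Xi_\xi=0$ almost surely.*

For $b=2/3$, the rate $K^{-1/3}$ is therefore exact even on strongly convex problems. Taking $b=1$ repairs the rate but leaves the excess covariance $\Gamma$.

For example, consider Muon on $m\times n$ matrices with spectral radius $tk^{-b}$. If $\mathbb E\,\Xi_\xi^\top\Xi_\xi=s^2I$, then $\operatorname{tr}\Gamma=s^2t^2\min\{m,n\}$.

**Scope.** Theorems 2–5 are asymptotic and assume an exact LMO. We give no rate for the remainder in (1). For general non-convex $f$, we do not prove convergence to a local minimizer. We report no experiments.

# Supplementary Materials

## A PROOFS FOR THE WORST-CASE RATE

Write $\mathbb E_k$ for expectation given $\xi^1,\dots,\xi^k$. These samples determine $X^{k+1}$ and $\alpha_{k+1}$. Put $N_k:=N_{\xi^k}$ and $v:=\sigma+\delta$.

### A.1 Two Lemmas

**Lemma 1.** *In Algorithm 1, $B_k$ is nondecreasing, $\eta_k\le(k+1)^{-2/3}$, and $1/k\le\alpha_k\le\min\{1,2k^{-2/3}\}$. Moreover,*
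$$\frac{1-\alpha_{k+1}}{\alpha_{k+1}}\le\frac1{\alpha_k},\qquad\alpha_k\le2\alpha_{k+1}.\tag{3}$$

*Proof.* The first claims follow from $0\le B_k\le k^{2/3}$. Next, $1/\alpha_k=k^2/(k+B_{k-1}^2)$. The function $x^2/(x+c)$ decreases in $c\ge0$, and its derivative in $x$ is $1-c^2/(x+c)^2\le1$. Thus $1/\alpha_{k+1}\le1/\alpha_k+1\le2/\alpha_k$. ∎

**Lemma 2.** *The error $e^k=M^k-\nabla f(X^k)$ satisfies*
$$e^{k+1}=(1-\alpha_{k+1})e^k+\alpha_{k+1}\zeta^{k+1},\qquad\zeta^{k+1}:=N_{k+1}(X^k)+\frac{N_{k+1}(X^{k+1})-N_{k+1}(X^k)}{\alpha_{k+1}},\tag{4}$$
*where $\mathbb E_k\zeta^{k+1}=0$ and $\mathbb E_k\|\zeta^{k+1}\|_2^2\le v^2$. Furthermore,*
$$\mathbb E_k\|e^{k+1}\|_2^2\le(1-\alpha_{k+1})^2\|e^k\|_2^2+v^2\alpha_{k+1}^2,\tag{5}$$
$$f(X^{k+1})\le f(X^k)-\frac{\eta_k}2\big(\|M^k\|_\star-3\|e^k\|_\star-L^0\eta_k\big).\tag{6}$$

*Proof.* Identity (4) rewrites step 2. The moment bounds follow from Assumptions 2 and 3, because $\|X^{k+1}-X^k\|\le\eta_k\le\alpha_{k+1}$. They imply (5).

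Assumption 1 gives
$$f(X^{k+1})\le f(X^k)+\eta_k\langle M^k-e^k,V^k\rangle+\tfrac12\eta_k^2\big(L^0+L^1\|M^k-e^k\|_\star\big).$$
Now use $\langle M^k,V^k\rangle=-\|M^k\|_\star$ and $L^1\eta_k\le1$ to obtain (6). ∎

### A.2 Proof of Theorem 1

Divide (5) by $\alpha_{k+1}$ and apply (3):
$$\mathbb E_k\frac{\|e^{k+1}\|_2^2}{\alpha_{k+1}}\le\frac{\|e^k\|_2^2}{\alpha_k}-\frac12\|e^k\|_2^2+v^2\alpha_{k+1}.$$
Sum over $k<K$, using $\alpha_1=1$ and $\alpha_K\le1$. This gives
$$\sum_{k\le K}\mathbb E\|e^k\|_2^2\le2v^2\sum_{k\le K}\mathbb E\alpha_k\le12v^2K^{1/3}.$$
By Cauchy–Schwarz and then summation by parts,
$$\sum_{k\le K}\mathbb E\|e^k\|_\star\le4\rho vK^{2/3},\qquad\sum_{k\le K}k^{-2/3}\,\mathbb E\|e^k\|_\star\le4\rho v(2+\log K).$$
Since $\sum_k\eta_k^2\le3$, summing (6) yields
$$\sum_{k\le K}\mathbb E\big[\eta_k\|M^k\|_\star\big]\le2\Delta+3L^0+12\rho v(2+\log K).$$

At an unsaturated step, $\|M^k\|_\star=B_k-B_{k-1}$. At a saturated step, $\eta_k\ge K^{-2/3}/4$. Therefore
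$$\sum_{k\le K}\|M^k\|_\star\le K^{2/3}\Big(1+4\sum_{k\le K}\eta_k\|M^k\|_\star\Big).$$
Combine these bounds with $\|\nabla f(X^k)\|_\star\le\|M^k\|_\star+\|e^k\|_\star$. ∎

## B PROOFS FOR THE CONVEX AND NON-CONVEX CASES

Throughout this section, Assumptions 1–3 and 5 hold. Then $\nabla f(X^*)=0$. By Assumption 1, $\nabla f$ is $L$-Lipschitz with $L:=2L^0$ on the ball $\|X-X^*\|\le1/2$. Put
$$h:=f-f(X^*),\qquad\lambda_k:=(k+1)\eta_k=\frac{B_k^2}{k+1},$$
so that $(k+1)\alpha_{k+1}=1+\lambda_k$.

### B.1 Three Technical Lemmas

The first lemma is the main step. It shows that the momentum falls below the statistical noise level, and it uses no lower bound on the curvature.

**Lemma 3.** *On $\Omega^*$,*
$$B_K=o_P(\sqrt K),\qquad K\|e^K\|_\star+\sum_{k\le K}\|e^k\|_\star=O_P(\sqrt K).$$

*Proof.* Fix $\epsilon\in(0,1/4]$. Choose $r\le\epsilon/2$ so that the inequality of Assumption 5 holds on $\|X-X^*\|\le2r$. Take any $n$ with $n^{-2/3}\le r$ and $Ln^{-1/3}\le\epsilon$. For $K\ge n$, define
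$$\tau:=\inf\{k\ge n:\|X^k-X^*\|>r\},\qquad T:=\min\{\tau,K+1\}.$$
Let $\mathbb E'$ denote expectation restricted to $\{\tau>n\}$. On this event, $X^n,\dots,X^T$ lie within $2r\le\epsilon$ of $X^*$.

Below, $C$ depends only on $\rho$ and $v$, while $C_n$ may depend on everything except $K$. All sums run over $n\le k<T$. Set
$$z_k:=\frac{B_k^3}{(k+1)^2},\qquad y_k:=\frac{B_k^3}{k+2},$$
$$\mathcal A:=\sum\lambda_k\|M^k\|_\star,\qquad\mathcal Z:=\sum z_k,\qquad\mathcal E:=T\|e^T\|_\star+\sum(1+\lambda_k)\|e^k\|_\star.$$
These variables are integrable for each $K$.

**Step 1: descent of the tilted function.** Let $\Phi_k:=h(X^k)+\langle e^k,X^k-X^*\rangle$. For $n\le k<T$, smoothness gives
$$h(X^{k+1})+\langle e^k,X^{k+1}-X^*\rangle\le\Phi_k-\eta_k\|M^k\|_\star+\tfrac L2\eta_k^2.$$
Since $\mathbb E_ke^{k+1}=(1-\alpha_{k+1})e^k$, it follows that
$$\mathbb E_k\Phi_{k+1}\le\Phi_k-\eta_k\|M^k\|_\star+\tfrac L2\eta_k^2+\epsilon\alpha_{k+1}\|e^k\|_\star.$$
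Assumption 5 gives $\Phi_k\le\epsilon(\|M^k\|_\star+2\|e^k\|_\star)$ and $\Phi_T\ge-\epsilon\|e^T\|_\star$. Also $L(k+1)\eta_k^2\le Lk^{-1/3}z_k\le\epsilon z_k$. Multiplying by $k+1$, we get
$$\mathbb E_k[(k+1)\Phi_{k+1}]\le k\Phi_k-(\lambda_k-\epsilon)\|M^k\|_\star+\epsilon z_k+3\epsilon(1+\lambda_k)\|e^k\|_\star.$$

If $\lambda_k<2\epsilon$, then $B_k<\sqrt k$, so step $k$ is unsaturated. The norms $\|M^k\|_\star$ at such steps therefore add up to at most $\sqrt K$. Hence $\epsilon\sum\|M^k\|_\star\le\mathcal A/2+\epsilon\sqrt K$. Summing up to the bounded stopping time $T$ gives
$$\tfrac12\mathbb E'\mathcal A\le C_n+\epsilon\big(\sqrt K+\mathbb E'\mathcal Z+3\,\mathbb E'\mathcal E\big).\tag{7}$$

**Step 2: the descent controls the counter.** Since $0\le B_k-B_{k-1}\le\|M^k\|_\star$,
$$3\lambda_k\|M^k\|_\star\ge\frac{B_k^3-B_{k-1}^3}{k+1}=y_k-y_{k-1}+\frac{B_k^3}{(k+1)(k+2)}.$$
The last term is at least $z_k/2$. Thus
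$$y_{T-1}+\tfrac12\mathcal Z\le3\mathcal A+C_n.\tag{8}$$

**Step 3: the counter controls the error.** Let
$$Q_k:=\frac{k\|e^k\|_2^2}{\sqrt{\alpha_k}},\qquad u_k:=(k+1)\alpha_{k+1}^{3/2}\le\sqrt2\big((k+1)^{-1/2}+z_k\big).$$
We have $(k+1)(1-\alpha_{k+1})\le k$. By (3), we also have $(1-\alpha_{k+1})/\sqrt{\alpha_{k+1}}\le(1-\alpha_{k+1}/2)/\sqrt{\alpha_k}$. So (5) implies
$$\mathbb E_kQ_{k+1}\le(1-\alpha_{k+1}/2)Q_k+v^2u_k.$$
Summing gives
$$\mathbb E'\Big[Q_T+\tfrac12\sum\alpha_{k+1}Q_k\Big]\le C_n+C\big(\sqrt K+\mathbb E'\mathcal Z\big).$$

The arithmetic–geometric mean inequality gives $2k\|e^k\|_2\le Q_k+k\sqrt{\alpha_k}$. Consequently,
$$(1+\lambda_k)\|e^k\|_2\le\alpha_{k+1}Q_k+\sqrt2\,u_k,\qquad2T\|e^T\|_2\le Q_T+\sqrt T+B_{T-1}.$$
Finally, $B_{T-1}\le\sqrt{T+1}+y_{T-1}$, because $B_{T-1}\le y_{T-1}$ whenever $B_{T-1}\ge\sqrt{T+1}$. Therefore
$$\mathbb E'\mathcal E\le C_n+C\big(\sqrt K+\mathbb E'\mathcal Z+\mathbb E'y_{T-1}\big).\tag{9}$$

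**Step 4: conclusion.** Put $Y:=\mathbb E'[y_{T-1}+\mathcal Z]$. Inequalities (7)–(9) give $Y\le C_n+C\epsilon(\sqrt K+Y)$. For small $\epsilon$, this implies
$$Y\le C_n+C\epsilon\sqrt K,\qquad\mathbb E'\mathcal E\le C_n+C\sqrt K.$$
On $\{\tau=\infty\}$ we have $T=K+1$. By Markov's inequality, for every $a>0$,
$$\limsup_{K\to\infty}\mathbb P\big(\Omega^*,\ B_K>a\sqrt K\big)\le\mathbb P(\Omega^*,\ \tau<\infty)+C\epsilon/a^3.$$
The first term on the right vanishes as $n\to\infty$. Letting $\epsilon\to0$ afterwards proves the first claim. The bound on $\mathbb E'\mathcal E$ proves the second in the same way. ∎

**Lemma 4.** *On $\Omega^*$,*
$$\max_{K/2\le k\le K}\|e^k-\bar g^k\|_\star=o_P(K^{-1/2}),\qquad\max_{K/2\le k\le K}\|e^k\|_\star=O_P(K^{-1/2}).$$

*Proof.* Let $R^k:=k(e^k-\bar g^k)$. By (4), $R^{k+1}-R^k=-\lambda_ke^k+D^{k+1}$, where
$$D^{k+1}=\big[N_{k+1}(X^k)-N_{k+1}(X^*)\big]+\lambda_kN_{k+1}(X^k)+(k+1)\big[N_{k+1}(X^{k+1})-N_{k+1}(X^k)\big].$$
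This is a martingale difference. Its conditional $L^2$ norm is at most $s_k:=\delta\|X^k-X^*\|+v\lambda_k$.

Fix $\theta\in(0,1/2)$ and put $m:=\lceil\theta K\rceil$. On $\Omega^*$, Lemma 3 gives
$$\max_{m\le k\le K}\lambda_k\le B_K^2/m=o_P(1).$$
Hence $\sum_{k=m}^K\lambda_k\|e^k\|_\star=o_P(\sqrt K)$ and $\max_{m\le k\le K}s_k=o_P(1)$.

For $a>0$, consider the martingale with increments $D^{k+1}\mathbf 1\{s_k\le a\}$, $m\le k<K$. By Doob's inequality, its maximal norm has second moment at most $4a^2K$. The probability that $\Omega^*$ occurs and some indicator vanishes tends to zero. Since $a$ is arbitrary,
$$\max_{m\le k\le K}\|R^k\|_\star\le\|R^m\|_\star+o_P(\sqrt K)\quad\text{on }\Omega^*.$$
By Lemma 3, the sequence $R^m/\sqrt m$ is tight on $\Omega^*$. Letting $\theta\to0$ proves the first claim. The second follows from Kolmogorov's maximal inequality for the sums $k\bar g^k$. ∎

The last lemma passes from averages to the last iterate. It is deterministic and holds in every norm. Its use of suffixes is inspired by the argument of Shamir and Zhang (2013) for function values.

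**Lemma 5.** *Suppose $X^n,\dots,X^{K+1}$ lie in a convex set on which $f$ is convex and $L$-smooth, and $\eta_K>0$. Put $d_j:=\|e^j-e^K\|_\star$ and $\Lambda_j:=\sum_{k=j}^K\eta_k$. Then*
$$\|M^K\|_\star\le\|M^n\|_\star+d_n+\sum_{j=n}^K\frac{\eta_j}{\Lambda_j}\Big(2d_j+\frac32L\eta_j\Big).$$

*Proof.* Let $F:=f+\langle e^K,\cdot\rangle$, $a_j:=\|\nabla F(X^j)\|_\star$ and $I_j:=F(X^j)-F(X^{K+1})$. Note that $\|\nabla F(X^j)-M^j\|_\star=d_j$. Convexity and smoothness give, respectively,
$$I_j\le a_j\Lambda_j,\qquad I_j-I_{j+1}\ge\eta_j\big(a_j-2d_j-\tfrac L2\eta_j\big).$$
For $j<K$ we have $a_j\ge a_{j+1}-L\eta_j\ge I_{j+1}/\Lambda_{j+1}-L\eta_j$. Substitute this into the second inequality and divide by $\Lambda_j$:
$$\frac{I_j}{\Lambda_j}\ge\frac{I_{j+1}}{\Lambda_{j+1}}-\frac{\eta_j}{\Lambda_j}\Big(2d_j+\frac32L\eta_j\Big).$$
Sum over $j$. At the two ends, use $I_K/\Lambda_K\ge\|M^K\|_\star-L\eta_K/2$ and $I_n/\Lambda_n\le a_n\le\|M^n\|_\star+d_n$. ∎

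### B.2 Proof of Theorem 4

In parts 1 and 2 we work on $\Omega^*$. By Lemma 3 we may assume $B_K^2<K/2$. Then each step $k\in[K/2,K]$ is unsaturated and has $\alpha_{k+1}\le4/K$. In particular,
$$\sum_{K/2\le k\le K}\|M^k\|_\star\le B_K=o_P(\sqrt K).\tag{10}$$
Fix $\theta\in(0,1/2)$ and put $m:=\lfloor\theta K\rfloor$.

**Part 1.** Average the criterion defining $\hat k$ over the last $m$ indices. By (10), its minimum is at most $\theta+o_P(1)$. Since $\theta$ is arbitrary, $K-\hat k=o_P(K)$ and $M^{\hat k}=o_P(K^{-1/2})$.

Kolmogorov's inequality then gives $\bar g^{\hat k}-\bar g^K=o_P(K^{-1/2})$. Lemma 4 and the identity $\nabla f(X^{\hat k})=M^{\hat k}-e^{\hat k}$ finish the proof.

**Part 2.** By Lemma 4, it suffices to show that $M^K=o_P(K^{-1/2})$. If $\eta_K=0$, then $M^K=0$. Otherwise Lemma 5 applies to every $n\in[K/2,K]$, once $K$ is large.

For $K/2\le j\le k\le K$, monotonicity of the counter gives $\eta_k\ge\eta_j/4$. Thus $\eta_j/\Lambda_j\le4/(K-j+1)$. Averaging Lemma 5 over $K-m<n\le K$ yields
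$$\|M^K\|_\star\le\frac{B_K}m+\sum_{j=K-m+1}^K\frac{9d_j+6L\eta_j}{K-j+1}.$$
The first term is $o_P(K^{-1/2})$. The terms containing $\eta_j$ total $\mathcal O(K^{-2/3}\log K)$. For the others, (4) gives
$$d_j\le\frac{4(K-j)}K\max_{K/2\le k\le K}\|e^k\|_\star+\rho\Big\|\sum_{k=j}^{K-1}\mathbf 1\{\alpha_{k+1}\le4/K\}\,\alpha_{k+1}\zeta^{k+1}\Big\|_2.$$
The last norm has expectation at most $4v\sqrt{K-j}/K$. Hence
$$\sqrt K\|M^K\|_\star\le o_P(1)+36\,\theta\sqrt K\max_{K/2\le k\le K}\|e^k\|_\star+U_{K,\theta},$$
where $U_{K,\theta}\ge0$ and $\mathbb EU_{K,\theta}\le72\rho v\sqrt\theta$. By Lemma 4, letting $K\to\infty$ and then $\theta\to0$ proves the claim.

**Part 3.** We use the theorem of Robbins and Siegmund (1971): if nonnegative adapted sequences satisfy $\mathbb E_kx_{k+1}\le x_k-a_k+c_k$ and $\sum c_k<\infty$, then almost surely $x_k$ converges and $\sum a_k<\infty$. Apply it to (5). Since $\sum\alpha_k^2<\infty$ and $\sum\alpha_k=\infty$, we get $e^k\to0$ almost surely.

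Fix $r>0$ and let $\mu_r:=\min_{\|X-X^*\|=r}h(X)/r>0$. Star-convexity gives
$$\|\nabla f(X)\|_\star\ge\frac{h(X)}{\|X-X^*\|}\ge\mu_r\qquad\text{whenever }\|X-X^*\|\ge r.\tag{11}$$
By (6), every sufficiently late step that starts outside the $r$-ball lowers $f$ by at least $\mu_r\eta_k/4$.

Suppose the iterates eventually stay outside this ball. Then $\|M^k\|_\star\ge\mu_r/2$ eventually, so all late steps are saturated. This gives $\sum\eta_k=\infty$ and $f(X^k)\to-\infty$, a contradiction.

The ball is therefore visited infinitely often. Since $\eta_k\to0$, we conclude that $\limsup_kh(X^k)\le\max_{\|X-X^*\|\le2r}h(X)$. Letting $r\to0$ shows that $h(X^k)\to0$, and (11) gives $X^k\to X^*$. ∎

### B.3 Proof of Theorem 2

Assumption 4 implies star-convexity and Assumption 5. Parts 2 and 3 of Theorem 4 give almost sure convergence and (1). The central limit theorem for $\bar g^K$ gives the limit law. ∎

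### B.4 Proof of Theorem 3

Let $u_\varphi(X):=\mathbb E[\varphi(\xi)N_\xi(X)]$. This function is bounded by Assumption 2 and Lipschitz by Assumption 3. Moreover,
$$\sqrt K\,\nabla f_{K,\varphi}(X)=\sqrt K\,\nabla f(X)+u_\varphi(X),\qquad\sqrt K\,\mathbb E_{K,\varphi}g_\xi=u_\varphi(X^*).\tag{12}$$

**Lower bound.** We first observe that
$$\sup_X\Big|\ell\big(\sqrt K\nabla f(X)+u_\varphi(X)\big)-\ell\big(\sqrt K\nabla f(X)+u_\varphi(X^*)\big)\Big|\to0.$$
Indeed, outside an $r$-ball about $X^*$, both losses equal $A$ for large $K$, by (11). Inside the ball they differ by $\mathcal O(r)$, uniformly in $K$.

Put $T_K:=-\nabla f(\hat X^K)$. Up to $o(1)$, the risk in the theorem equals
$$\mathbb E_{K,\varphi}\,\ell\big(\sqrt K(T_K-\mathbb E_{K,\varphi}g_\xi)\big),$$
which is the risk of $T_K$ as an estimator of the mean of $g_\xi$.

Now apply the local asymptotic minimax theorem for a mean (van der Vaart, 1998, Theorem 25.21), with the bounded mean-zero functions as tangent set. It states that, for every estimator sequence and every symmetric quasi-convex loss $\ell\ge0$, the $\sup_I\liminf_K\max_{\varphi\in I}$ of this risk is at least $\mathbb E\,\ell(Z)$, where $Z\sim\mathcal N(0,\operatorname{Cov}g_\xi)$.

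**Attainment.** The likelihood ratio of $K$ samples has second moment $(1+\mathbb E\varphi^2/K)^K\le\exp(\mathbb E\varphi^2)$. By Cauchy–Schwarz, events of vanishing probability under $\mathcal D$ also have vanishing probability under $\mathcal D_{K,\varphi}$. So (1) and $X^K-X^*=o_P(1)$ remain valid.

By (12),
$$\sqrt K\,\nabla f_{K,\varphi}(X^K)=-\sqrt K\big(\bar g^K-\mathbb E_{K,\varphi}g_\xi\big)+o_P(1).$$
Lindeberg's theorem gives the limit $Z$, and $\ell$ is bounded and continuous. ∎

## C PROOFS FOR GLUON-MVR-1 WITH DECREASING STEP SIZE

### C.1 Proof of Theorem 5

Here $\eta_k\le2\alpha_{k+1}$, so Lemma 2 holds with $v=\sigma+2\delta$. The proof of Theorem 4, part 3, also applies, since $\sum\eta_k=\infty$ and $\sum\alpha_k^2<\infty$. Thus $X^k\to X^*$, $e^k\to0$ and $M^k\to0$ almost surely.

By (4) and Assumption 6,
$$M^{k+1}=M^k+\alpha_k(HV^k+q^k)+\alpha_{k+1}\zeta^{k+1},\tag{13}$$
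$$\mathbb E_k\|\zeta^{k+1}-g_{\xi^{k+1}}-\Xi_{\xi^{k+1}}V^k\|_2^2\to0\quad\text{almost surely}.\tag{14}$$
Here $q^k$ is determined by the first $k$ samples and tends to zero almost surely. The left side of (14) is bounded by a constant.

**Step 1: the momentum is negligible.** Let $|G|^2:=\langle G,H^{-1}G\rangle$, and choose $c>0$ with $\|G\|_\star\ge2c|G|$ for all $G$. For $\epsilon\in(0,c]$, define
$$\tau:=\inf\{k\ge n:|q^k|>c\ \text{ or }\ |M^k|>\epsilon\}.$$
Then $\mathbb P(\tau=\infty)\to1$ as $n\to\infty$.

Put $x_k:=\mathbb E[|M^k|^2;\tau>k]$ and $m_k:=\mathbb E[|M^k|;\tau>k]\ge x_k/\epsilon$. Square (13) and use $\langle H^{-1}M^k,HV^k\rangle=-\|M^k\|_\star$. For $k\ge n$ this gives
$$x_{k+1}\le x_k-2c\alpha_km_k+C\alpha_k^2\le(1-2c\alpha_k/\epsilon)x_k+C\alpha_k^2,\tag{15}$$
with $C$ independent of $n$ and $\epsilon$.

By the lemma of Chung (1954), a recursion $x_{k+1}\le(1-ak^{-b})x_k+Ck^{-2b}$ with $a>1$ implies $\limsup k^bx_k\le C/(a-1)$. Hence $\limsup x_k/\alpha_k\le C\epsilon/c$. Since $\epsilon$ is arbitrary, $M^K=o_P(\sqrt{\alpha_K})$.

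**Step 2: weights and tightness.** Unrolling (4) gives
$$e^K=\sum_{k\le K}w_k\zeta^k,\qquad w_k:=\alpha_k\pi_k,\qquad\pi_k:=\prod_{j=k+1}^K(1-\alpha_j).$$
The sum $S_K:=\sum_kw_k^2$ obeys $S_K=(1-\alpha_K)^2S_{K-1}+\alpha_K^2$, so $S_K/\alpha_K\to c_b$. The probability weights $p_k:=w_k^2/S_K$ are nondecreasing in $k$, because $1/\alpha_{k+1}-1/\alpha_k\le1$. Their maximum $p_K$ tends to zero.

Multiply the first inequality in (15) by $\pi_k^2$ and sum by parts. Since $\pi_k^2-\pi_{k-1}^2\le2\alpha_k\pi_k^2$ and $x_k=\mathcal O(\alpha_k)$, we obtain
$$\sum_{k=n}^Kw_k^2\,m_k/\alpha_k=\mathcal O(S_K).$$
Let $W^k:=M^k/\alpha_k$, and let $\nu_K$ be the probability measure with mass $p_k$ at $(W^k,V^k)$. We have shown that $\int|W|\,d\nu_K=O_P(1)$.

**Step 3: the limit of $\nu_K$.** We follow the occupation-measure method of stochastic approximation (Kushner and Yin, 2003). Because the LMO is discontinuous, we work on the closed set
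$$\mathcal G:=\{(W,V):\|V\|\le1,\ \langle W,V\rangle=-\|W\|_\star\}.$$
For bounded Lipschitz $\phi$, define the bounded continuous function
$$\mathcal P\phi(W,V):=\mathbb E\,\phi\big(W+(H+\Xi_\xi)V+g_\xi\big).$$
We have three facts.

- By (13), (14) and $(1/\alpha_{k+1}-1/\alpha_k)M^k\to0$, the difference $\mathbb E_k\phi(W^{k+1})-\mathcal P\phi(W^k,V^k)$ tends to zero almost surely.
- The sum $\sum_kp_k\big(\phi(W^{k+1})-\mathbb E_k\phi(W^{k+1})\big)$ has variance $\mathcal O(p_K)$.
- By summation by parts, $\sum_kp_k\big(\phi(W^{k+1})-\phi(W^k)\big)=\mathcal O(p_K)$.

Together they give $\int(\mathcal P\phi-\phi)\,d\nu_K\to0$ in probability. Take a countable measure-determining family of Lipschitz functions $\phi_i$ bounded by one, and put
$$J(\nu):=\sum_i2^{-i}\Big|\int(\mathcal P\phi_i-\phi_i)\,d\nu\Big|.$$
Then $J$ is weakly continuous, and $J(\nu_K)\to0$ in probability.

Suppose $J(\nu)=0$ for a probability measure $\nu$ on $\mathcal G$. Its $W$-marginal equals the law of $W+(H+\Xi_\xi)V+g_\xi$, so it is equivalent to Lebesgue measure. The dual norm is differentiable almost everywhere, and at such points the LMO has a unique solution. Hence $V=\operatorname{lmo}(W)$ holds $\nu$-almost surely, and the marginal is invariant for (2).

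Every invariant law of (2) is equivalent to Lebesgue measure, while distinct ergodic laws are mutually singular. So (2) has at most one invariant law, and $J$ has at most one zero.

The probability measures on $\mathcal G$ with $\int|W|\,d\nu\le A$ form a weakly compact set. By Step 2, this set contains $\nu_K$ with probability arbitrarily close to one when $A$ is large. Therefore $J$ has a zero $\nu$, and $\nu_K\to\nu$ weakly in probability. Since $\nu$ has a finite first moment, taking means in (2) gives $H\,\mathbb E_\nu V=0$, so $\mathbb E_\nu V=0$.

**Step 4: the limit law.** By (14) and bounded convergence, $e^K/\sqrt{S_K}$ differs by $o(1)$ in $L^2$ from the martingale sum
$$\sum_{k=1}^{K-1}\sqrt{p_{k+1}}\,\big(g_{\xi^{k+1}}+\Xi_{\xi^{k+1}}V^k\big).$$
Since $\sum_k|p_{k+1}-p_k|\le p_K$, its conditional covariance converges in probability to
$$\int\operatorname{Cov}_\xi(g_\xi+\Xi_\xi V)\,d\nu=\Sigma+\Gamma.$$
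The cross terms vanish because they are linear in $V$.

The Lindeberg condition holds, because $p_K\to0$ and the vectors in parentheses are dominated by i.i.d. square-integrable variables. The martingale central limit theorem gives $e^K/\sqrt{S_K}\Rightarrow\mathcal N(0,\Sigma+\Gamma)$. Step 1 and $\nabla f(X^K)=M^K-e^K$ now give the stated limit.

Finally, suppose $\langle U,V\rangle=0$ holds $\nu$-almost surely. Then the dual norm has zero derivative along $U$ almost everywhere, so it is constant along $U$. This forces $U=0$, and hence $\mathbb E_\nu VV^\top\succ0$. It follows that $\Gamma=\mathbb E\big[\Xi_\xi(\mathbb E_\nu VV^\top)\Xi_\xi^\top\big]$ vanishes exactly when $\Xi_\xi=0$ almost surely. ∎
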